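# Limits to the Accuracy of Weighted Bootstrapped Means with Exchangeable Weights Independent of the Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Efron's bootstrap [4] attaches multinomial weights to the observations, and it is natural to ask whether other random weights could do better. Haeusler, Mason and Newton [5] examined this question for the mean. They showed that several weight distributions share the error rate $o(n^{-1/2})$ of Efron's method. They also constructed weights depending on the data which, at a fixed argument, beat it with limiting probability 1/2. Here we ask how much can be gained with arbitrary exchangeable weights that are independent of the data. We put no moment or regularity condition on the weights, and their law may be chosen with full knowledge of the population.

To fix notation, let $X_1,\dots,X_n$ be iid from $F$, with mean $\mu$ and variance $\sigma^2$. Let $H_n$ be the distribution function of $Z_n=\sqrt n(\bar X_n-\mu)/\sigma$, and put
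$$u_i=(X_i-\bar X_n)/\sigma_n,\qquad \sigma_n^2=n^{-1}\sum_i(X_i-\bar X_n)^2 .$$
By a *scheme* we mean a sequence of exchangeable random vectors $W=(W_1,\dots,W_n)$, one for each $n$, independent of the data. Its error is
$$(1.1)\qquad r_n^W(t)=H_n(t)-P^*(S_n\le t),\qquad S_n=\sum_i W_iu_i,$$
where $P^*$ is probability given the data. Multinomial weights divided by $\sqrt n$ give Efron's error $r_n^*$. Every centered and scaled weighted mean in [5] whose weights are independent of the data has the form $S_n$. We measure errors in the supremum norm $\|\cdot\|$.

Throughout, $F$ belongs to the class $\mathcal F$ of laws that have finite moments of all orders and satisfy Cramér's condition $\limsup_{|t|\to\infty}|Ee^{itX_1}|<1$. At each such $F$, Efron's error has exact order $1/n$. We prove three results.

* If the first nonzero odd central moment of $F$ has order $2k+1$, some scheme has error $O_P(n^{-k})$, and none has error $O_P(n^{-k-\eta})$ for any $\eta>0$. For symmetric $F$ every power of $1/n$ is attainable (Theorem 4.1).
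* If $F$ is continuous and skewed, with positive excess kurtosis, Efron's error is asymptotically stochastically smallest among all schemes. The limiting probability of reducing it by any fixed percentage is below 1/2, and we find its best value. A scheme with error $O_P(n^{-1/2-\eta})$ at just one such population obeys the same bounds at every continuous $F\in\mathcal F$ (Theorem 5.1).
* The kurtosis condition cannot be dropped, and $\eta$ cannot be taken to be 0. At a certain skewed population near the uniform law, a scheme does beat Efron's bootstrap (Theorem 6.1).

The schemes in the first and third results are tailored to $F$, and serve to show where the lower bounds end. Independence of the data is essential: the weights $W_i=Z_n'u_i/n$, with $Z'_n$ an independent copy of $Z_n$, have no error at all at the given $F$.

## 2 Known rates and optimality results

Singh [11] proved that $\|r_n^*\|=o(n^{-1/2})$ for non-lattice populations with a third moment. The same rate was obtained for other weights by Weng [13] and in [5]. Hall and Mammen [7] and Barbe and Bertail [1] related the higher order accuracy of general exchangeable weights to their moments; see Owen [8] for a recent application. These works proceed through Edgeworth expansions of the weighted mean, and so concern weights regular enough to have one.

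The closest lower bound is Beran's asymptotic minimax theorem [2]; see also Singh and Babu [12]. It applies to all estimators, but it bounds the worst risk over a neighborhood of $F$ and so leaves room for improvement at any given $F$. Our bounds hold at a single population. We know of no earlier bound of this kind for arbitrary exchangeable weights.

Except in Section 6 we take $\mu=0$ and $\sigma=1$. Write $\mu_j$ and $\kappa_j$ for the moments and cumulants of $F$, and set
$$\beta=\mu_3,\qquad \kappa=\mu_4-3,\qquad m_j=n^{-1}\sum_i u_i^j .$$
The standard normal distribution function and density are $\Phi$ and $\phi$, and $N,N_i$ denote independent standard normal variables.

For $j\ge3$ the influence function of $m_j$ is a polynomial of exact degree $j$, and every $F\in\mathcal F$ has infinite support. Hence, for each $J$,
$$(2.1)\qquad \big(\sqrt n(m_j-\mu_j)\big)_{3\le j\le J}\ \text{ has a nonsingular normal limit.}$$
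In particular $\xi_n=\sqrt n(m_3-\beta)$ converges in law to $\xi\sim N(0,\tau^2)$, with $\tau>0$.

We use two standard expansions, valid for $F\in\mathcal F$. First, the Edgeworth series of $H_n$, stopped before its term of order $n^{-k}$, has uniform error $O(n^{-k})$ (Petrov [9, Chapter VI]). Second, Efron's distribution function equals the two-term expansion with sample moments, uniformly up to $O_P(n^{-3/2})$ (Hall [6, Theorem 5.1]). Subtraction gives
$$(2.2)\qquad \|nr_n^*-\xi_nh\|=o_P(1),\qquad h(t)=\tfrac16(t^2-1)\phi(t).$$
The function $|h|$ attains its maximum only at 0, where $h<0$.

## 3 Moments of weighted bootstrapped means

Since $\sum u_i=0$, we may center the weights, so assume $\sum W_i=0$. For a vector $w$ with $\sum w_i=0$, put
$$p_j=\sum_i w_i^j,\qquad T_w=\sum_i w_iu_{I_i},$$
where $I$ is an independent uniform random permutation. By exchangeability, $S_n$ and $T_W$ have the same law given the data. This is the rank statistics representation used in [5].

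The classical computation of permutation moments gives
$$E_IT_w^j=\sum_{\mathcal P}\frac{[w]_{\mathcal P}\,[u]_{\mathcal P}}{(n)_{|\mathcal P|}} .$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$, $(n)_r$ is the falling factorial, and $[w]_{\mathcal P}$ is the sum of $\prod_{B\in\mathcal P}w_{i_B}^{|B|}$ over distinct indices $i_B$. By inclusion and exclusion, $[w]_{\mathcal P}$ is $\prod_Bp_{|B|}$ plus a fixed linear combination of such products over coarser partitions. The same holds for $u$, with $nm_l$ in place of $p_l$.

Now $p_1=m_1=0$ and $|p_l|\le p_2^{l/2}$. It follows that $E_IT_w^j$ is a linear combination of the products
$$(3.1)\qquad m_{l_1}\cdots m_{l_r},\qquad l_1+\dots+l_r=j,\quad l_i\ge2,$$
whose coefficients depend only on $n$ and $w$ and are bounded by $C_jp_2^{j/2}$. In particular $E_IT_w^j\le C_jp_2^{j/2}m_j$ for even $j$. Also
$$(3.2)\qquad\begin{aligned}E_IT_w^2&=p_2\,n/(n-1),\\ E_IT_w^3&=p_3m_3+O(p_2^{3/2}m_4/n),\\ E_IT_w^4&=3p_2^2+(m_4-3)p_4+O(p_2^2m_4/n).\end{aligned}$$

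The weights need not have moments, so we truncate. Given $\epsilon>0$, let $\tilde W=W1[p_2\le n^{2\epsilon}]$, where $p_2$ is computed from $W$. Define $\tilde S_n$ and $\tilde p_j$ accordingly.

LEMMA 3.1. *Let $F\in\mathcal F$ and $\delta_n\ge n^{-A}$ for some $A>0$. Suppose that $P(\|r_n^W\|\le\delta_n)\ge c>0$ along a subsequence. Then, along it, $P(p_2>n^{2\epsilon})=O(\delta_n)$. Moreover, for each $J$ there is a $C$ such that, with probability at least $c-o(1)$,*
$$|E^*\tilde S_n^j-EZ_n^j|\le C\delta_nn^{2j\epsilon},\qquad j\le J .$$

PROOF. Fix an even $l\ge\max(4,J,A/\epsilon)$. Consider samples with $\|r_n^W\|\le\delta_n$ and $m_l\le\mu_l+1$; these have probability at least $c-o(1)$. For such a sample, the Paley–Zygmund inequality gives $P_I(|T_w|>\sqrt{p_2}/2)\ge c'>0$ for every $w\neq0$. Since $EZ_n^l$ is bounded,
$$c'P(p_2>n^{2\epsilon})\le P^*(|S_n|>n^\epsilon/2)\le P(|Z_n|>n^\epsilon/2)+2\delta_n=O(\delta_n).$$
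Thus the distribution functions of $\tilde S_n$ and $Z_n$ differ by $O(\delta_n)$.

Integrate this difference against $jt^{j-1}$. The range $|t|\le n^{2\epsilon}$ contributes $O(\delta_nn^{2j\epsilon})$. Because $E^*\tilde S_n^l+EZ_n^l=O(n^{l\epsilon})$, the remaining range contributes $O(n^{2j\epsilon-l\epsilon})$, which is no larger in order. ∎

## 4 The best rate of consistency

A scheme that reproduces an odd moment of $Z_n$ must read it from the sample, and then it inherits the sampling error of that moment. Even moments, in contrast, can be supplied by the weights alone. These two observations determine the best exponent.

THEOREM 4.1. *Let $F\in\mathcal F$ and $k\ge1$, and suppose that $\mu_j=0$ for all odd $j<2k+1$.*

*(a) If $\mu_{2k+1}\ne0$, then $n^{k+\eta}\|r_n^W\|\to\infty$ in probability, for every scheme and every $\eta>0$.*

*(b) There is a scheme, depending on $F$ and $k$, for which $\|r_n^W\|=O_P(n^{-k})$.*

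PROOF OF (a). If the claim fails, Lemma 3.1 applies with $\delta_n=xn^{-k-\eta}$ for some $x>0$. Put $j=2k+1$ and take $\epsilon<\eta/(2j)$. Along a subsequence,
$$(4.1)\qquad n^k|E^*\tilde S_n^j-EZ_n^j|\le o(1)$$
with probability bounded away from zero.

By (3.1),
$$E^*\tilde S_n^j=a_nm_j+P_n(m_3,\dots,m_{j-2})$$
with nonrandom coefficients. Every monomial of $P_n$ contains an odd moment, so $P_n$ vanishes at the population moments. The odd cumulants of $Z_n$ of order below $j$ are zero, whence $EZ_n^j=\mu_jn^{1/2-k}$.

Write $n^k(E^*\tilde S_n^j-EZ_n^j)=Q_n(y)$, where $y_l=\sqrt n(m_l-\mu_l)$ for $3\le l\le j$. Then $Q_n$ is a nonrandom polynomial of bounded degree. Its coefficient of $y_j$ is $b_n=n^{k-1/2}a_n$, and its constant term is $\sqrt n\,\mu_j(b_n-1)$. These cannot both be small, so the largest absolute coefficient $M_n$ is bounded away from zero.

Along a further subsequence $Q_n/M_n$ converges to a nonzero polynomial $Q$. By (2.1), $Q_n(y)/M_n$ converges in law to $Q$ evaluated at a nonsingular normal vector. This limit has no atom at zero, which contradicts (4.1). ∎

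PROOF OF (b). Write $f\approx g$ if $|f(t)-g(t)|\le O_P(n^{-k})|t|(1+|t|)^C$ uniformly in real $t$. Define $b_l=b_{l,n}$ by the power series identity
$$\sum_{l\ge0}\frac{b_ly^l}{l!}=\exp\Big\{\sum_{j=2}^{k+1}\frac{\kappa_{2j}(2y)^jn^{1-j}}{(2j)!}\Big\}.$$
The exponential generating function of the limits of $n^{l/2}b_l$ is $\exp(\kappa y^2/6)$. Put
$$A_n(t)=1+\frac{\mu_{2k+1}(it)^{2k+1}}{(2k+1)!}\,n^{1/2-k},\qquad B_n(t)=\sum_{l<2k}\frac{b_l(-t^2/2)^l}{l!}.$$
The Edgeworth approximation to $H_n$ with error $O(n^{-k})$ has Fourier–Stieltjes transform $e^{-t^2/2}$ times a polynomial, and this polynomial is $\approx A_nB_n$. We produce the two factors with independent weight vectors.

*The odd factor.* Choose a bounded variable $Y$ with the first $2k$ moments of $N(0,1/8)$ and with $EY^{2k+1}=1$. This is possible because the Hankel matrix of those $2k$ moments is positive definite, which leaves the next moment unrestricted. The function
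$$g(x)=\exp\{-x^2/16+(ix)^{2k+1}/(2k+1)!\}$$
satisfies $|g|\le1$ and $|Ee^{ixY}-g(x)|\le Cx^{2k+2}$ for all real $x$.

Let $W_i'=Y_i/\sqrt n$, with $Y_i$ iid copies of $Y$. Compare the products factor by factor, and use $m_{2k+1}=\mu_{2k+1}+O_P(n^{-1/2})$. This gives
$$(4.2)\qquad E^*e^{it\sum W_i'u_i}\approx\prod_ig(tu_i/\sqrt n)\approx e^{-t^2/16}A_n(t).$$

*The even factor.* Let $L_n$ be the signed measure on $\{0,1,\dots,2k\}$ whose moments of orders $l=0,\dots,2k$ are $n^{l/2}b_l$. Its total variation is bounded in $n$. With $v_a=3/4+a/\sqrt n$, Taylor's formula gives
$$(4.3)\qquad \int e^{-v_at^2/2}L_n(da)\approx e^{-3t^2/8}B_n(t).$$

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^n$, let $\Gamma\sim\chi_n^2/n$, and put $\Omega(y)=E\cos(\sqrt{ny}\,\Theta_1)$ for $y\ge0$. Then $E\Omega(v\Gamma t^2)=e^{-vt^2/2}$. Each derivative of $\Omega$ is bounded uniformly in $n$, because the derivatives of $\cos\sqrt y$ and the moments of $n\Theta_1^2$ are bounded. Consider
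$$d_l=\int E\{\sqrt n(v_a\Gamma-3/4)\}^l\,L_n(da),\qquad 0\le l\le2k .$$
Since $\sqrt n(v_a\Gamma-3/4)=a\Gamma+\frac34\sqrt n(\Gamma-1)$, these numbers converge to the moments of $N(0,9/8+\kappa/3)$. This variance is positive, because $\kappa\ge-2$.

The Gauss quadrature of this normal law with $2k+1$ nodes has positive masses. Perturbing the masses gives, for large $n$, a variable $V_n$ on the same nodes with moments exactly $d_0,\dots,d_{2k}$. Take it independent of $\Theta$, and set
$$W''=(3/4+V_n/\sqrt n)^{1/2}\,\Theta .$$
Since $\sum u_i^2=n$, the conditional characteristic function of $\sum W_i''u_i$ is $E\Omega((3/4+V_n/\sqrt n)t^2)$, whatever the data.

Expand $y\mapsto\Omega(yt^2)$ about $3/4$ to degree $2k-1$. The remainder is $O(t^{4k}|y-3/4|^{2k})$, so the matching of moments and (4.3) give
$$(4.4)\qquad E^*e^{it\sum W_i''u_i}\approx\int E\Omega(v_a\Gamma t^2)\,L_n(da)\approx e^{-3t^2/8}B_n(t).$$

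Finally take $W_i=W_i'+W_i''+N_i/\sqrt{8n}$, with independent parts. By (4.2) and (4.4), the characteristic function of $S_n$ differs from the transform of the Edgeworth approximation by at most
$$O_P(n^{-k})\,|t|(1+|t|)^Ce^{-t^2/16}.$$
Esseen's smoothing inequality completes the proof. ∎

## 5 Comparison with Efron's bootstrap

At a skewed population, Theorem 4.1 says that Efron's exponent is the best possible. We now remove the factor $n^\eta$ and identify the constant, under a further hypothesis. The second inequality below is a counterpart, for the supremum norm and for all schemes, of the probability 1/2 in (5.4) of [5]. For $0\le\theta<1$ let
$$q(\theta)=\max_{c\ge0}\Big\{\Phi\Big(\frac c{1-\theta}\Big)-\Phi\Big(\frac c{1+\theta}\Big)\Big\}<\frac12 .$$

THEOREM 5.1. *Let $F\in\mathcal F$ be continuous and let $W$ be a scheme. Assume one of the following.*

*(i) $F$ has $\beta\ne0$ and $\kappa>0$.*

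*(ii) For data from some $F_0\in\mathcal F$ with nonzero skewness and positive excess kurtosis, $\|r_n^W\|=O_P(n^{-1/2-\eta})$ for some $\eta>0$.*

*Then for data from $F$, all $x\ge0$ and all $0\le\theta<1$,*
$$(5.1)\qquad\limsup_{n\to\infty}P(n\|r_n^W\|\le x)\le\lim_{n\to\infty}P(n\|r_n^*\|\le x),$$
$$(5.2)\qquad\limsup_{n\to\infty}P(\|r_n^W\|\le\theta\|r_n^*\|)\le q(\theta).$$
*The first bound is attained, and so is the second when $\beta\ne0$.*

For instance, a scheme with error $O_P(1/n)$ for exponential data satisfies (ii). It therefore cannot improve on Efron's bootstrap, in these senses, at any continuous $F\in\mathcal F$.

The proof needs the dependence of the law of $T_w$ on the sample, for every $w$, including vectors with a few dominant entries. Let $G$ be the empirical distribution function of the $u_i$, and put
$$U=\max_i|u_i|,\qquad \zeta=\int(1+|x|^3)\,|G(x)-F(x)|\,dx,\qquad \Lambda(P)=\prod_i\varphi_P(w_i),$$
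where $\varphi_P$ is the Fourier transform of $P$. The expansion (5.4) below is of the kind studied by Bobkov [3] and Roos [10] for permanents. Our estimate of its terms exploits the constraint $\sum w_i=0$.

LEMMA 5.2. *Let $\sum w_i=0$ and $K=1+p_2$. There is a number $d(w)=\Lambda(F)+O(K^2/n)$, not depending on the data, such that*
$$\Big|E_Ie^{iT_w}-d(w)-\frac{i^3}6p_3e^{-p_2/2}(m_3-\beta)\Big|\le CK^3\{m_4\zeta(p_4+n^{-1})+U^6n^{-3/2}\}.$$
*The constants depend only on $F$.*

PROOF. For a complex measure $\nu$ of total mass zero with a finite second moment, let
$$|\nu|_*=\int(1+|x|)\,|\nu(-\infty,x]|\,dx .$$
Integration by parts gives
$$|\varphi_\nu(y)|\le|y|\,|\nu|_*,\qquad \Big|\varphi_\nu(y)-iy\int x\,d\nu\Big|\le y^2|\nu|_* .$$
If $P$ is a probability law with mean 0 and variance 1, then $|\varphi_P(y)-1|\le|y|$. Hence
$$|\varphi_P(y)+z|^2\le1+2\operatorname{Re}z+2|y||z|+|z|^2 .$$
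Take $y=w_i$ and $z=\varphi_\nu(w_i)$, pass to logarithms, and sum over $i$. The terms linear in $w_i$ cancel, leaving
$$\log|\Lambda(P+\nu)|\le p_2\big(2|\nu|_*+|\nu|_*^2/2\big).$$
This is at most $3r$ when $|\nu|_*\le\sqrt r/K$ and $r\ge1$. Cauchy's estimate on a polydisc with radii $1/(K\sqrt r)$ now bounds the norm of the $r$-linear derivative:
$$(5.3)\qquad\|D^r\Lambda(P)\|\le(e^3K\sqrt r)^r .$$

Put $\nu_j=\delta_{u_j}-G$, so that $\sum\nu_j=0$ and $|\nu_j|_*\le3U^2$. Multiplying out $\prod_i\{\varphi_G(w_i)+\varphi_{\nu_{I_i}}(w_i)\}$ gives
$$(5.4)\qquad E_Ie^{iT_w}=\sum_{r=0}^n\frac1{r!\,(n)_r}\sum_{j_1,\dots,j_r\ \text{distinct}}D^r\Lambda(G)[\nu_{j_1},\dots,\nu_{j_r}].$$
The indicator that the $j_a$ are distinct equals $\sum_\rho\operatorname{sgn}(\rho)\prod_a1[j_a=j_{\rho(a)}]$, summed over permutations $\rho$ of $\{1,\dots,r\}$. A permutation with a fixed point contributes nothing to (5.4), since $\sum\nu_j=0$. Any other permutation contributes $n^{c(\rho)}$ terms, where $c(\rho)$ is its number of cycles.

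The sum of $n^{c(\rho)}$ over permutations without fixed points is $r!$ times the coefficient of $x^r$ in $e^{-nx}(1-x)^{-n}$. Evaluating this series at $x=\frac12\sqrt{r/n}$ bounds the sum by
$$r!\,x^{-r}e^{nx^2}\le(3\sqrt{rn})^r .$$
Using (5.3), $r!\ge(r/e)^r$ and $(n)_r\ge(n/e)^r$, we find that the $r$th term of (5.4) is at most $(C_0KU^2/\sqrt n)^r$. Therefore
$$(5.5)\qquad E_Ie^{iT_w}=\Lambda(G)-\frac{B(G)}{2(n-1)}+O(K^3U^6n^{-3/2}),$$
where
$$B(P)=\int b_P\,dP,\qquad b_P(x)=D^2\Lambda(P)[\delta_x-P,\delta_x-P].$$
When $C_0KU^2>\sqrt n/2$, formula (5.5) follows instead from $|E_Ie^{iT_w}|\le1$ and the bound for $r=2$.

Next, $|\delta_x-P|_*\le2(1+x^2)$, and (5.3) holds along the segment from $F$ to $G$. Hence $B(F)=O(K^2)$, and
$$|b_G(x)-b_F(x)|\le CK^3(1+x^4)\zeta,\qquad |b_F'(x)|\le CK^2(1+|x|^3).$$
It follows that $|B(G)-B(F)|\le CK^3m_4\zeta$.

Finally, $F$ and $G$ have the same first two moments, so
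$$\varphi_G(y)-\varphi_F(y)=\frac{(iy)^3}6(m_3-\beta)+O(y^4\zeta),\qquad |m_3-\beta|\le3\zeta .$$
Telescoping gives
$$\Lambda(G)-\Lambda(F)=\sum_i(\varphi_G-\varphi_F)(w_i)\,\Pi_i,\qquad \Pi_i=\prod_{j<i}\varphi_G(w_j)\prod_{j>i}\varphi_F(w_j).$$
Here $|\Pi_i|\le1$ and $\Pi_i=e^{-p_2/2}+O(w_i^2+m_4\sum_j|w_j|^3)$. Since $(\sum|w_j|^3)^2\le p_2p_4$, we obtain
$$\Lambda(G)-\Lambda(F)=\frac{i^3}6p_3e^{-p_2/2}(m_3-\beta)+O(Km_4\zeta p_4).$$
The lemma follows with $d(w)=\Lambda(F)-B(F)/(2(n-1))$. ∎

We have $U=o_P(n^\epsilon)$ for every $\epsilon>0$, and $\zeta=O_P(n^{-1/2})$. To see the latter, note that the corresponding integral for the raw sample has mean at most $n^{-1/2}\int(1+|x|^3)\sqrt{F(1-F)}\,dx$. Standardizing the sample changes it by at most
$$n^{-1}\sum_i|u_i-X_i|(1+|u_i|^3+|X_i|^3)=O_P(n^{-1/2}).$$

PROOF OF THEOREM 5.1. We may restrict attention to a subsequence on which the probability on the left of (5.1), or of (5.2), stays bounded away from zero. Since $n\|r_n^*\|$ is tight, Lemma 3.1 then applies at $F$ with $\delta_n$ a multiple of $1/n$. Thus, for every $\epsilon>0$,
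$$(5.6)\qquad P(p_2>n^{2\epsilon})=O(1/n).$$
In case (i) put $F_0=F$. In both cases, after decreasing $\eta$ if necessary, Lemma 3.1 applies at $F_0$ with $\delta_n=n^{-1/2-\eta}$ for some $0<\eta<1/2$. Fix $\epsilon=\eta/15$.

*Step 1: the weights.* Let $\beta_0\neq0$ and $\kappa_0>0$ be the skewness and excess kurtosis of $F_0$. For large $n$ there is a sample from $F_0$ that satisfies the conclusion of Lemma 3.1 with $J=4$, and also $|m_3-\beta_0|\le n^{-\eta}$ and $|m_4-3-\kappa_0|\le\kappa_0/2$. For this sample (3.2) gives, with errors $O(\delta_nn^{8\epsilon})$,
$$E\tilde p_2=1,\qquad m_3E\tilde p_3=\beta_0n^{-1/2},\qquad 3E\tilde p_2^2+(m_4-3)E\tilde p_4=3 .$$
Consequently
$$(5.7)\qquad E(\tilde p_2-1)^2+E\tilde p_4+|E\tilde p_3-n^{-1/2}|=O(\delta_nn^{8\epsilon}).$$
This is a statement about the weights alone. From now on the data come from $F$.

*Step 2: the truncated weights.* Since $|\tilde p_3|\le n^\epsilon\tilde p_4^{1/2}$, the Cauchy–Schwarz inequality and (5.7) give
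$$E\,\tilde p_3e^{-t^2\tilde p_2/2}=n^{-1/2}e^{-t^2/2}+O\big((1+t^2)\delta_nn^{9\epsilon}\big).$$
Apply Lemma 5.2 to $w=t\tilde W$ and average over the weights. For a nonrandom function $d_n$, and uniformly in $t$,
$$(5.8)\qquad\chi_n(t):=E^*e^{it\tilde S_n}=d_n(t)+\frac{\xi_n}n\frac{(it)^3}6e^{-t^2/2}+(1+t^2)^5O_P(n^{-1-\epsilon}).$$

Let $g(x)=\int\hat g(t)e^{itx}dt$ be a smooth probability density with compact support. Then
$$\int g(x)P^*(\tilde S_n\le x)\,dx=\int_0^\infty g(x)\,dx+\int\hat g(t)\frac{1-\chi_n(t)}{it}\,dt .$$
The range $|t|<n^{-3}$ contributes $O(n^{-3+\epsilon})$, because $E^*|\tilde S_n|=O(n^\epsilon)$. On the remaining range insert (5.8). Its remainder contributes $O_P(n^{-1-\epsilon}\log n)$. So the left side equals
$$(5.9)\qquad\text{a nonrandom number}-\frac{\xi_n}n\int gh+o_P(1/n).$$

*Step 3: the discarded weights.* We claim that
$$\omega_n:=\sup_{w\ne0,\ \sum w_i=0}\ \sup_x\Big|P_I(T_w\le x)-P\Big(\sum w_iX_i\le x\Big)\Big|=o_P(1).$$
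By scaling we may take $p_2=1$. The two laws have bounded second moments. By Lemma 5.2 their characteristic functions differ by $o_P(1)$, uniformly in $w$ and on compact sets. Hence their Lévy distance is $o_P(1)$ uniformly in $w$.

It remains to check that the distribution functions of $\sum w_iX_i$ are uniformly equicontinuous. Consider an interval of length $\delta$. If some $|w_i|\ge\sqrt\delta$, its probability is at most $\sup_xP(x\le X_1\le x+\sqrt\delta)$, which tends to zero with $\delta$ since $F$ is continuous. Otherwise the Berry–Esseen theorem bounds it by $\delta+C\sqrt\delta$. This proves the claim.

By (5.6), $P^*(S_n\le x)-P^*(\tilde S_n\le x)$ is therefore a nonrandom function plus $O(\omega_n/n)=o_P(1/n)$, uniformly in $x$.

*Step 4: conclusion.* Steps 2 and 3 show that
$$n\int g\,r_n^W=\text{a nonrandom number}+\xi_n\int gh+o_P(1).$$
Given $\lambda<1$, concentrate $g$ near 0 so that $|\int gh|\ge\lambda\|h\|$. Then there are constants $c_n$ with
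$$n\|r_n^W\|\ge\lambda\|h\|\,|\xi_n-c_n|-o_P(1).$$
By (2.2), $n\|r_n^*\|=\|h\||\xi_n|+o_P(1)$. Pass to a subsequence on which $c_n\to c\in[-\infty,\infty]$. The limit superior in (5.1) is at most
$$P(\lambda\|h\||\xi-c|\le x)\le P(\lambda\|h\||\xi|\le x).$$
For $\lambda>\theta$, the one in (5.2) is at most
$$P\big(|\xi-c|\le(\theta/\lambda)|\xi|\big)\le q(\theta/\lambda).$$
Letting $\lambda\uparrow1$ proves both bounds.

Efron's weights attain (5.1). For (5.2), use the weights $N_i/\sqrt n$ with probability $c/\sqrt n$, and Efron's weights otherwise. Then $nr_n^W=(\xi_n-c\beta)h+o_P(1)$. This scheme satisfies (ii), and when $\beta\ne0$ a suitable $c\ge0$ gives the value $q(\theta)$. ∎

Exchangeability can be dispensed with if errors are compared in mean. Randomly permuting a weight vector averages $r_n^W$ over the permutations of the data, and so cannot increase $E\|r_n^W\|$. Thus, for arbitrary weights independent of the data, $n^{k+\eta}E\|r_n^W\|\to\infty$ under the assumptions of Theorem 4.1(a). For continuous $F\in\mathcal F$ satisfying (i), we get in the same way $\liminf nE\|r_n^W\|\ge\|h\|E|\xi|$.

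## 6 A scheme that beats Efron's bootstrap

The normal law is a scale mixture of uniform laws. Near the uniform population there are accordingly weights with one dominant entry which still produce a normal law. Their sampling error can be used as a control variate.

THEOREM 6.1. *For all sufficiently small $a>0$, let $F$ have density*
$$\tfrac12\{1+a(5x^3-3x)\},\qquad |x|\le1 .$$
*Then $F\in\mathcal F$ is continuous and skewed, and there is a scheme such that (5.1) fails for some $x$ and*
$$\liminf_{n\to\infty}P(\|r_n^W\|\le\theta\|r_n^*\|)>\tfrac12$$
*for some $\theta<1$. This scheme has error $O_P(n^{-1/2})$ at every population in $\mathcal F$.*

PROOF. Let $X\sim F$. Its moments are
$$EX^j=\frac1{j+1}\quad(j\text{ even}),\qquad EX^j=\frac{2a(j-1)}{(j+2)(j+4)}\quad(j\text{ odd}).$$
So $X$ has mean 0, variance $1/3$ and $\beta\ne0$.

For $0<s<2^{-1/2}$ put $\alpha^2=1-s^2$ and $b^2=1/2-s^2$. Write $\phi_b$ for the $N(0,b^2)$ density. Since $b<\alpha$, the function
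$$\alpha^{-2}r^2\phi_\alpha(r)+\tfrac12\epsilon\, b^{-8}r^5\phi_b(r)$$
is a probability density for small $\epsilon>0$. Let $R_s$ have this density and be independent of $X$.

The even moments of $R_sX$ are those of $\phi_\alpha$, and its odd moments are $\epsilon a(j-1)\,j!!\,b^{j-3}$. These are the moments of $\phi_\alpha-\epsilon a\phi_b'''$. All tails are Gaussian, so the Fourier transforms agree. Hence $R_sX+sN$ has characteristic function
$$e^{-t^2/2}+\epsilon a(it)^3e^{-t^2/4},$$
whatever the value of $s$. For any $s_1,s_2$, with a common $\epsilon$, the fair mixture of $R_{s_1}X+s_1N$ and $-(R_{s_2}X+s_2N)$ is therefore exactly standard normal. Let $K(t,x)$ be the distribution function of this mixture given $X=x$.

Let $W^\circ$ have components
$$\pm\big(R_s1[i=I_1]/\sqrt3+sN_i/\sqrt n\big),$$
where $(\pm,s)$ is $(+,s_1)$ or $(-,s_2)$ with equal probabilities. Its bootstrap distribution function is $n^{-1}\sum K(t,v_i)$, where $v_i=u_i/\sqrt3$.

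The map $x\mapsto K(\cdot,x)-\Phi$ is twice continuously differentiable into the Sobolev space $H^1(\mathbb R)$, which embeds in $C_0(\mathbb R)$. By the Hilbert space central limit theorem and the delta method,
$$\sqrt n\Big\{n^{-1}\sum_iK(\cdot,v_i)-\Phi\Big\}$$
converges, jointly with $\xi_n$, to a centered Gaussian element $D$ of $C_0(\mathbb R)$.

We next arrange that $\operatorname{Cov}(\xi,D(0))<0$. A direct calculation gives
$$K(0,x)=\tfrac12-\tfrac14\epsilon\{J_{s_1}(x)-J_{s_2}(x)\},\qquad J_s(x)=b^{-3}\int\{\Phi(bxy/s)-\tfrac12\}\,y^5\phi(y)\,dy .$$
At $a=0$, the influence function of $n^{-1}\sum J_s(v_i)$ is $J_s(x)-xJ_s(1)$, and that of $m_3$ is $3^{3/2}(x^3-x)$. Their covariance is $3^{3/2}$ times
$$C(s)=\int_0^1\{J_s(x)-xJ_s(1)\}(x^3-x)\,dx .$$
As $s\to0$, $J_s(x)\to16\pi^{-1/2}\operatorname{sgn}x$ boundedly. As $s\to2^{-1/2}$, $J_s(x)-xJ_s(1)\to-35\pi^{-1/2}(x^3-x)$ uniformly on $[-1,1]$. The corresponding limits of $C(s)$ are
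$$-\frac{28}{15\sqrt\pi}\qquad\text{and}\qquad-\frac{40}{15\sqrt\pi}.$$
Choose $s_1,s_2$ with $C(s_1)>C(s_2)$. The covariance is continuous in $a$, so $\operatorname{Cov}(\xi,D(0))<0$ for all small $a>0$.

Our scheme uses $W^\circ$ with probability $c/\sqrt n$ and Efron's weights otherwise. Its error is clearly $O_P(n^{-1/2})$ throughout $\mathcal F$. At $F$, the pair $(nr_n^*,nr_n^W)$ converges in law to $(L_0,L_c)$, where
$$L_c=\xi h-c(\beta h+D).$$
Since $|h|$ peaks only at 0, the right derivative of $\|L_c\|$ at $c=0$ is almost surely
$$V=\operatorname{sgn}(\xi)\{\beta h(0)+D(0)\}.$$
Write $D(0)=-\gamma\xi+D'$, with $\gamma>0$ and $D'$ independent of $\xi$. Then $V$ is $-\gamma|\xi|$ plus a symmetric variable independent of $|\xi|$. Hence $EV<0$ and $P(V<0)>1/2$.

By dominated convergence and Fatou's lemma, a small $c>0$ gives
$$E\|L_c\|<E\|L_0\|,\qquad P(\|L_c\|<\|L_0\|)>\tfrac12 .$$
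The first inequality yields an $x$ with $P(\|L_c\|<x)>P(\|L_0\|\le x)$. The second yields a $\theta<1$ with $P(\|L_c\|<\theta\|L_0\|)>1/2$. The portmanteau theorem finishes the proof. ∎

The gain in this example is a constant factor. Theorem 4.1 excludes a gain by any power of $n$ at every skewed population in $\mathcal F$. We have not determined whether an unbounded gain of smaller order is possible outside the hypotheses of Theorem 5.1.

## References

1. P. BARBE, P. BERTAIL (1995). *The Weighted Bootstrap.* Lecture Notes in Statistics 98, Springer, New York.
2. R. BERAN (1982). Estimated sampling distributions: the bootstrap and competitors. *Ann. Statist. 10*, 212-225.
3. S.G. BOBKOV (2005). Generalized symmetric polynomials and an approximate de Finetti representation. *J. Theor. Probab. 18*, 399-412.
4. B. EFRON (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist. 7*, 1-26.
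5. E. HAEUSLER, D.M. MASON, M.A. NEWTON (1991). Weighted bootstrapping of means. *CWI Quarterly 4*, 213-228.
6. P. HALL (1992). *The Bootstrap and Edgeworth Expansion.* Springer, New York.
7. P. HALL, E. MAMMEN (1994). On general resampling algorithms and their performance in distribution estimation. *Ann. Statist. 22*, 2011-2030.
8. A.B. OWEN (2025). Better bootstrap t confidence intervals for the mean. arXiv:2508.10083.
9. V.V. PETROV (1975). *Sums of Independent Random Variables.* Springer, Berlin.
10. B. ROOS (2016). New permanent approximation inequalities via identities. arXiv:1612.03702.
11. K. SINGH (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist. 9*, 1187-1195.
12. K. SINGH, G.J. BABU (1990). On the asymptotic optimality of the bootstrap. *Scand. J. Statist. 17*, 1-9.
13. C.S. WENG (1989). On a second-order asymptotic property of the Bayesian bootstrap mean. *Ann. Statist. 17*, 705-710.
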